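\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\all}{\Lambda^{\mathrm{all}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{Certificate Sizes of Data-dependent Bounds\\ for Budgeted Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data-dependent upper bound shows how close a solution of a given instance is to optimal. Zhang, Tang and Tang derive such bounds for monotone submodular maximization with a knapsack constraint from a family of base sets. The limit of their method is a linear program that uses all $2^n$ base sets. We determine how much data is needed to approach this limit. For every instance and every $0<\epsilon\le 1$, there exist $O(\epsilon^{-2}\log n)$ base sets, possibly exceeding the budget, that come within a factor $1+\epsilon$ of it. Thus $O(\epsilon^{-2}n\log n)$ function values suffice. For large $n$ and $n^{-1/25}\le\epsilon\le10^{-6}$, we prove a matching lower bound. We construct unit-cost instances on which the limit equals the optimum, yet every error-free certificate of a bound within a factor $1+\epsilon$ needs $\Omega(\epsilon^{-2}n\log n)$ function values, whether or not it uses base sets. Short certificates are also hard to find. The greedy base sets come within a factor $e/(e-1)$ of the limit, and any smaller constant factor takes $2^{\Omega(n)}$ value queries in the worst case.
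\end{abstract}

\section{Introduction}

Selection tasks such as sensor placement, coverage and feature selection are often modeled as maximizing a monotone submodular function under a budget. With polynomially many value queries, the best approximation factor is $1-1/e$, both for a cardinality constraint \cite{NWF,NW78} and for a knapsack constraint \cite{Svi}. As in \cite{ZTT}, we abbreviate the knapsack problem to MSMK.

Solutions found in practice tend to be much better than this factor suggests. To confirm this, one needs an upper bound on the optimum of the instance at hand. Leskovec et al.\ \cite{Les} and Tang et al.\ \cite{Tang} obtained such \emph{data-dependent bounds} from the marginal gains with respect to one set at a time, called the \emph{base set}. For cardinality constraints, Balkanski et al.\ \cite{BQS} sharpened this approach, and Chakrabarty and Cote \cite{CC} averaged over a chain of base sets using the dual of a linear program of Nemhauser and Wolsey \cite{NW81}. Recently, Zhang, Tang and Tang \cite{ZTT} introduced a removing strategy and a slicing strategy for MSMK, together with a unified augmentation that merges several base sets into one linear program. With all $2^n$ base sets, where $n$ is the size of the ground set, this program gives the best bound of their framework. We call it the \emph{full bound}. Their experiments keep only the base sets visited by a greedy algorithm.

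How many base sets, or function values of any kind, are needed to do about as well as the full bound? Earlier work gives only partial answers. Evaluating the objective of the Nemhauser--Wolsey program at a given point is NP-hard \cite{CCPV} and takes exponentially many queries \cite{CC}, but this does not exclude other bounds of the same quality. A basic optimal dual solution uses at most $n+1$ base sets, which amounts to $O(n^2)$ function values. One can also sample from the dual solution, as for sparse strategies in zero-sum games \cite{Alt,LY}. The number of samples then grows with the range of the payoffs, and for general non-negative payoffs this is unavoidable \cite{KY}. Under a cardinality constraint $k$, the usual analysis asks for about $k\epsilon^{-2}\log n$ samples to reach relative error $\epsilon$ \cite{BV}.

We answer the question with three results.
\begin{itemize}
\item For every MSMK instance and $0<\epsilon\le1$, some $\lceil16\epsilon^{-2}\ln n\rceil$ base sets give a unified bound within a factor $1+\epsilon$ of the full bound (Theorem~\ref{thm:upper}). The number does not depend on the budget, the costs or the range of the marginal gains. As in the full program, the base sets may exceed the budget.
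\item No error-free method can do asymptotically better. For large $n$ and $n^{-1/25}\le\epsilon\le10^{-6}$, we construct a unit-cost instance whose full bound is exact, but on which certifying the optimum within a factor $1+\epsilon$ requires $\Omega(\epsilon^{-2}n\log n)$ function values (Theorem~\ref{thm:lower}). This holds even if the values are chosen with complete knowledge of the function and processed with unlimited computation. In this range, the worst-case number of base sets is therefore $\Theta(\epsilon^{-2}\log n)$, with or without slicing.
\item The greedy base sets always come within a factor $e/(e-1)$ of the full bound. Any smaller constant factor requires $2^{\Omega(n)}$ queries in the worst case, even for randomized algorithms, and even to compete with the best \emph{single} base set (Theorem~\ref{thm:search}).
\end{itemize}

The second result is the main one. We know of no earlier superlinear lower bound on certificate size for instances whose full bound is exact.

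Our proofs build on several known ideas. Buchbinder et al.\ \cite{BFS} used a greedy phase to reduce the number of samples needed for estimating marginal gains. We use one with a random stopping threshold. Random matrices without good sparse strategies appear in \cite{KY}, and hiding a set inside a symmetric function goes back to \cite{NW78} (see also \cite{Von}). The new difficulty in our lower bound is that a certificate may query arbitrary sets, and one such query can carry information about many marginal gains.

Section~\ref{sec:pre} recalls the bounds of \cite{ZTT} and defines certificates. Section~\ref{sec:des} proves the three results, and Section~\ref{sec:con} lists open questions. Three technical proofs are in the appendices.

\section{Preliminaries}
\label{sec:pre}

An MSMK instance consists of a ground set $V=\{1,\dots,n\}$ with $n\ge2$, a monotone submodular function $f\colon2^V\to\mathbb{R}_{\ge0}$ with $f(\emptyset)=0$, a budget $b$, and costs $0<c(i)\le b$. Its optimum is $\opt(f)=\max\{f(T):c(T)\le b\}$. We write $f_S(T)=f(S\cup T)-f(S)$ and $f_S(i)=f_S(\{i\})$. We also write $a^+=\max\{a,0\}$, $[k]=\{1,\dots,k\}$, and $w(X)=\sum_{i\in X}w_i$ for a vector $w$. The indicator vector of $T$ is $\one_T$.

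Let $P=\{\x\in[0,1]^n:\sum_ic(i)x_i\le b\}$. A base set $S\subseteq V$ defines two affine functions:
\[
A^0_S(\x)=f(S)+\sum_{i\notin S}f_S(i)x_i,\qquad
A^1_S(\x)=A^0_S(\x)-\sum_{i\in S}f_{V\setminus\{i\}}(i)(1-x_i).
\]
The subtracted sum comes from the \emph{removing strategy}. For all $S,T\subseteq V$, submodularity gives \cite{NWF,ZTT}
\begin{equation}
\label{eq:valid}
A^0_S(\one_T)\ge A^1_S(\one_T)\ge f(T).
\end{equation}
The \emph{slicing strategy} replaces $\sum_{i\notin S}f_S(i)x_i$ by the maximum of $\sum_iv_i$ subject to
\[
v_i\le f_S(i)x_i\quad\text{and}\quad v_1+\dots+v_i\le f_S(V_i)\qquad\text{for all }i\in V,
\]
where $V_i=\{1,\dots,i\}$. It turns $A^0_S$ and $A^1_S$ into functions $A^2_S$ and $A^3_S$. We allow each base set to use its own numbering of the elements. For a family $\cS$ of base sets and $r\in\{0,1,2,3\}$, the \emph{unified} and \emph{enumerated} bounds of \cite{ZTT} are
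\[
\Lambda^{r*}(\cS)=\max_{\x\in P}\min_{S\in\cS}A^r_S(\x),\qquad
\Lambda^{r+}(\cS)=\min_{S\in\cS}\max_{\x\in P}A^r_S(\x).
\]
The full bound is $\all=\Lambda^{1*}(2^V)$. It is at least as tight as each of these bounds, including those that use slicing.

\begin{lemma}
\label{lem:limit}
For all $\cS$ and $r$, we have $\Lambda^{r+}(\cS)\ge\Lambda^{r*}(\cS)\ge\all\ge\opt(f)$.
\end{lemma}
\begin{proof}
The first inequality is immediate, and the last follows from \eqref{eq:valid}. For the middle one it suffices to treat $r=3$. Fix $S$ and $\x$, and set
\[
v_i=\min\Big\{f_S(i)x_i,\ f_S(V_i)-\sum_{l<i}v_l\Big\}\qquad\text{for }i=1,\dots,n.
\]
Let $j$ be the last index at which the second term attains the minimum, with $j=0$ if there is none. Then
\[
f(S)+\sum_iv_i=f(S\cup V_j)+\sum_{i>j}f_S(i)x_i\ge A^0_{S\cup V_j}(\x).
\]
The removing strategy subtracts at least as much for $S\cup V_j$ as for $S$. Hence $A^3_S(\x)\ge A^1_{S\cup V_j}(\x)$.
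\end{proof}

To compare these bounds with arbitrary methods, we count the function values on which a bound rests.

\begin{definition}
A family $\cQ\subseteq2^V$ is a \emph{certificate} of the value $\lambda$ for an instance $(f,c,b)$ if $\opt(g)\le\lambda$ for every instance $(g,c,b)$ such that $g$ agrees with $f$ on $\cQ$.
\end{definition}

If a procedure accesses $f$ by value queries and never outputs less than the optimum, then its queries form a certificate of its output. A bound $\Lambda^{r*}(\cS)$ depends only on the values of $f$ at $S$, $S\cup\{i\}$, $S\cup V_i$, $V$ and $V\setminus\{i\}$, for $S\in\cS$ and $i\in V$. By Lemma~\ref{lem:limit}, it therefore has a certificate of size at most
\begin{equation}
\label{eq:size}
(2n+1)|\cS|+n+1.
\end{equation}

We use Hoeffding's inequality in the following form. Suppose that $N$ independent variables each lie in an interval of length $d$. Then their average exceeds its expectation by more than $\delta$ with probability at most $\exp(-2N\delta^2/d^2)$, and the same holds for the lower tail.

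\section{Design and analysis of certificates}
\label{sec:des}

\subsection{Padding strategy}

The dual of the full program is a distribution over base sets. Sampling from it is inefficient when a marginal gain is occasionally far above its mean. We suppress such events by padding each sample with a prefix of a greedy sequence, in which the mean marginal gains serve as costs. Choosing the length of the prefix at random keeps the expected price of padding small.

\begin{lemma}
\label{lem:pad}
Let $h$ be monotone and submodular with $h(\emptyset)=0$, let $S$ be a random subset of $V$, and let $\eta>0$. Put $a=\E\,h(S)$ and $w_i=\E\,h_S(i)$. There is a random set $R$ such that
\begin{itemize}
\item[(i)] $\E\,h(R)\le(1+\eta)a$;
\item[(ii)] $h_R(i)=0$ almost surely if $w_i=0$;
\item[(iii)] $\E\exp(\eta h_R(i)/w_i)\le\exp(\eta e^\eta)$ if $w_i>0$.
\end{itemize}
\end{lemma}
\begin{proof}
List the elements with $w_i>0$ as $i_1,i_2,\dots$, where $i_r$ maximizes $h_{\{i_1,\dots,i_{r-1}\}}(i)/w_i$ among those not yet listed. Let $\rho_r$ be this maximum. By submodularity, $\rho_1\ge\rho_2\ge\cdots$. For $\theta\ge1$, the set $G(\theta)=\{i_r:\rho_r>\theta\}$ is thus a prefix of the list, and $h_{G(\theta)}(i)\le\theta w_i$ whenever $w_i>0$. Moreover,
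\[
\sum_{r:\rho_r>1}\rho_rw_{i_r}=h(G(1))\le\E\Big[h(S)+\sum_{i\in G(1)}h_S(i)\Big]=a+w(G(1)).
\]
It follows that
\begin{equation}
\label{eq:integral}
\int_1^\infty w(G(\theta))\,d\theta=\sum_{r:\rho_r>1}(\rho_r-1)w_{i_r}\le a.
\end{equation}

Draw $\theta$ independently of $S$, with density $\eta e^{-\eta(\theta-1)}$ on $[1,\infty)$, and let $R=S\cup G(\theta)$. The density is at most $\eta$. Hence \eqref{eq:integral} gives $\E\,h(R)\le a+\E\,w(G(\theta))\le(1+\eta)a$, which is (i). Property (ii) holds because $h_R(i)\le h_S(i)$.

For (iii), put $\zeta=h_S(i)/w_i$, so that $\E\,\zeta=1$ and $h_R(i)/w_i\le\min\{\zeta,\theta\}$. Since $\Pr[\theta>s]\le e^{-\eta(s-1)}$ for all $s\ge0$,
\[
\E_\theta\,e^{\eta\min\{\zeta,\theta\}}=1+\int_0^\zeta\eta e^{\eta s}\Pr[\theta>s]\,ds\le1+\eta e^\eta\zeta.
\]
Averaging over $S$ gives $1+\eta e^\eta\le\exp(\eta e^\eta)$.
\end{proof}

\begin{theorem}
\label{thm:upper}
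For every MSMK instance and every integer $m\ge\ln n$, there is a family $\cS$ of at most $m$ subsets of $V$ with
\[
\Lambda^{1*}(\cS)\le\Big(1+4\sqrt{(\ln n)/m}\Big)\all.
\]
In particular, for $0<\epsilon\le1$, the value $(1+\epsilon)\all$ has a certificate of size $O(\epsilon^{-2}n\log n)$.
\end{theorem}
\begin{proof}
Let $\ell_i=f_{V\setminus\{i\}}(i)$ and $h(S)=f(S)-\ell(S)$. The function $h$ is monotone and submodular, and
\[
A^1_S(\x)=h(S)+\sum_{i\in V}(h_S(i)+\ell_i)x_i.
\]
By the minimax theorem, there is a random set $S$ with $\all=a+\max_{\x\in P}(w+\ell)\cdot\x$, where $a$ and $w$ are as in Lemma~\ref{lem:pad}.

Apply that lemma with $\eta=\sqrt{(\ln n)/m}\le1$, and let $\cS$ consist of independent copies $R_1,\dots,R_m$ of $R$. Let $M$ be the least number such that $M\ge1$ and $\frac1m\sum_rh_{R_r}(i)\le Mw_i$ for all $i$. It is finite almost surely by (ii). Jensen's inequality and (iii) give
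\[
e^{\eta m\E M}\le\E\,e^{\eta mM}\le e^{\eta m}+ne^{m\eta e^\eta}\le n^2e^{m\eta e^\eta}.
\]
Thus $\E M\le e^\eta+2\eta\le1+4\eta$. Bounding the minimum over $\cS$ by the average, we get
\[
\Lambda^{1*}(\cS)\le\frac1m\sum_rh(R_r)+M\max_{\x\in P}(w+\ell)\cdot\x.
\]
By (i), the right-hand side has expectation at most $(1+4\eta)\all$, so some outcome satisfies the claim. For the last statement, take $m=\lceil16\epsilon^{-2}\ln n\rceil$ and use \eqref{eq:size}.
\end{proof}

The proof uses only that $P$ is a non-empty compact convex subset of $[0,1]^n$. It therefore applies to other relaxations too, such as matroid polytopes.

\subsection{Hiding strategy}

We now turn to lower bounds. The first tool plants a set whose special role becomes visible only in queries that contain many of its elements. It is convenient to describe a function by the amount it falls short of its maximum. Call a set function a \emph{deficit} if it is non-negative, non-increasing and supermodular.

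\begin{definition}
A \emph{profile} is a continuous function $U\colon[0,\infty)\times[0,y_0]\to\mathbb{R}_{\ge0}$ such that
\begin{itemize}
\item[(i)] $U(s,y)$ is non-increasing and convex in each variable separately;
\item[(ii)] $U(s,y)+U(s',y')\ge U(s,y')+U(s',y)$ whenever $s\le s'$ and $y\le y'$;
\item[(iii)] the one-sided derivatives satisfy $\partial_s^-U(s,0)\le\partial_y^+U(s,0)$ for all $s>0$.
\end{itemize}
Given $k,\eta>0$ and a set $H$ with $|H|\le(\eta+y_0)k$, define
\[
U^H(X)=U(|X|/k-y,\ y),\qquad\text{where }y=(|X\cap H|/k-\eta)^+.
\]
\end{definition}

\begin{lemma}
\label{lem:hide}
$U^H$ is a deficit, and $U^H(X)=U^\emptyset(X)$ whenever $|X\cap H|\le\eta k$.
\end{lemma}
\begin{proof}
The second claim is immediate. With $p=|X\setminus H|/k$ and $q=|X\cap H|/k$, we have
\[
U^H(X)=\tilde U(p,q):=U\big(p+\min\{q,\eta\},\ (q-\eta)^+\big).
\]
On $q\le\eta$, this is a non-increasing convex function of $p+q$. On $q\ge\eta$, it is a translate of $U$. So $\tilde U$ is non-increasing in both variables and convex in $p$. It satisfies (ii), as one sees by cutting a rectangle along $q=\eta$. It is convex in $q$ on both sides of $\eta$, and (iii) makes it convex across $\eta$. Hence all second differences of $U^H$ are non-negative.
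\end{proof}

Two kinds of functions satisfy (ii) and will be used below: a convex function of a non-negative linear combination of $s$ and $y$, and the product of a non-increasing function of $s$ and a non-increasing function of $y$.

\subsection{Reweighting strategy}

Hiding alone cannot work on an instance whose full bound is exact. By \eqref{eq:valid}, a function with a larger optimum must also differ from $f$ at or next to some base sets. We therefore build a family of functions in which the marginal gains at certain base sets can be changed freely. They are the rows of a matrix, and each query reveals at most one linear measurement of one row.

In this subsection and the next, $n$ is sufficiently large and $n^{-1/25}\le\epsilon\le10^{-6}$. All asymptotic statements are uniform in $\epsilon$. Set
\[
k=\lfloor n^{1/10}\rfloor,\qquad\gamma=1/150,\qquad\tau=30000\epsilon\le0.03.
\]
All costs are $1$ and the budget is $k$. Partition $V$ into a set $O$ of size $k$, blocks $B_1,\dots,B_k$ of size $150k$ each, and a set $Z$ of the remaining $N=(1-o(1))n$ elements.

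A \emph{weight matrix} is a matrix $W\in[2/3,4/3]^{[k]\times Z}$. Its row $W_j$ defines the deficit
\[
u_j(X)=\gamma\big(1-W_j(X)/k\big)^+,\qquad X\subseteq Z.
\]

\begin{definition}
A weight matrix $W$ and a deficit $D$ on $Z$ are \emph{compatible} if $D(\emptyset)=1$ and $D-2u_j$ is non-increasing for every $j$. For such a pair and $S\subseteq V$, put $X=S\cap Z$, $t_j=|S\cap B_j|/(150k)$ and $t=\sum_jt_j$. Define
\begin{align}
u(S)&=\max\Big\{0,\ D(X)-t,\ \max_{j\in[k]}\big(u_j(X)-t+t_j\big)\Big\},\label{eq:u}\\
f^{W,D}(S)&=1-\Big(1-\frac{|S\cap O|}{k}\Big)u(S)+\frac{2\epsilon|X|}{k}.\label{eq:f}
\end{align}
\end{definition}

Let $j(S)$ be the least index maximizing $|S\cap B_j|$.

\begin{lemma}
\label{lem:family}
If $W$ and $D$ are compatible, then $f^{W,D}$ is monotone and submodular, and $f^{W,D}(\emptyset)=0$. The value $f^{W,D}(S)$ depends on the compatible pair only through $D(S\cap Z)$ and $W_{j(S)}(S\cap Z)$.
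\end{lemma}
\begin{proof}[Proof Sketch]
The function $u$ is a partial maximum of a supermodular function. A row whose block supplies at most half of $t$ is dominated by the first two terms of \eqref{eq:u}. The full proof is in Appendix~\ref{app:family}.
\end{proof}

We obtain $D$ from Lemma~\ref{lem:hide}, with $\eta=y_0=1/2$ and
\begin{equation}
\label{eq:profile}
U(s,y)=\beta(1-2y)(e^{4-2s}-1)^++\beta(2-s-3y)^+,\qquad\beta=\frac1{e^4+1}.
\end{equation}
Conditions (i) and (ii) of a profile hold term by term. For $0<s<2$, both derivatives in (iii) equal $-\beta(2e^{4-2s}+1)$. For $s\ge2$, we have $U(s,\cdot)=0$, so (iii) holds there too. Note that $U(0,0)=1$. For $T\subseteq Z$ with $|T|=k$, we have $U^T(T)=U(1/2,1/2)=0$, and
\begin{equation}
\label{eq:agree}
U^T(X)=U^\emptyset(X)\qquad\text{if }|X\cap T|\le k/2\text{ or }|X|\ge3k.
\end{equation}

\begin{lemma}
\label{lem:compatible}
Every weight matrix $W$ is compatible with $U^\emptyset$. If $T\subseteq Z$ has size $k$ and $W_j(T)\ge k$ for all $j$, then $W$ is also compatible with $U^T$.
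\end{lemma}
\begin{proof}
Let $T$ be empty or as stated, and consider adding an element to $X\subseteq Z$. If $u_j(X)=0$, then $U^T-2u_j$ does not increase. So assume that $W_j(X)<k$.

The second term of \eqref{eq:profile} contributes $\beta\,\Gamma(X)^+/k$ to $U^T(X)$, where
\[
\Gamma(X)=2k-|X|-(2|X\cap T|-k)^+.
\]
We claim that $\Gamma(X)>0$. If $T=\emptyset$, this follows from $|X|<3k/2$. Otherwise $W_j(X)<W_j(T)$, which gives $\frac23|X\setminus T|<\frac43|T\setminus X|$. Since $(2|X\cap T|-k)^+\le|X\cap T|$, we get $\Gamma(X)\ge2|T\setminus X|-|X\setminus T|>0$.

Now $\Gamma$ is an integer and drops by at least $1$ when an element is added. The first term of \eqref{eq:profile} does not increase. So $U^T$ drops by at least $\beta/k$, while $2u_j$ drops by at most $8\gamma/(3k)$. Finally, $\beta>1/56>8\gamma/3$.
\end{proof}

Next we choose the matrix. Its rows should nearly cancel when all are averaged, while any few of them can be made positive together. Let
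\[
m_0=\Big\lfloor\frac{\ln N}{648\tau^2}\Big\rfloor=\Theta(\epsilon^{-2}\log n).
\]

\begin{lemma}
\label{lem:matrix}
There is a matrix $\sigma\in\{-1,1\}^{[k]\times Z}$ such that
\begin{itemize}
\item[(i)] $\sum_j\sigma_{ji}\le\tau k$ for every $i\in Z$;
\item[(ii)] for every $J\subseteq[k]$ with $|J|\le m_0$, there is a distribution $\nu$ on $Z$ with $1/(3N)\le\nu_i\le2N^{-3/4}$ for all $i$, and $\sum_i\nu_i\sigma_{ji}\ge3\tau$ for all $j\in J$.
\end{itemize}
\end{lemma}
\begin{proof}[Proof Sketch]
Take random signs, and tilt the uniform distribution towards columns that are mostly positive on $J$. The full proof is in Appendix~\ref{app:matrix}.
\end{proof}

The hard instance is $f=f^{W,U^\emptyset}$, where
\[
W_{ji}=1+(\sigma_{ji}-2\tau)/100\in[0.98,1.02].
\]

\begin{lemma}
\label{lem:exact}
This instance satisfies $\opt(f)=\all=1$.
\end{lemma}
\begin{proof}
The set $O$ is feasible and $f(O)=1$. By \eqref{eq:u} and \eqref{eq:f}, we have $f(B_j)=1-\gamma$ and
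\[
f_{B_j}(i)=
\begin{cases}
0,&i\in B_j,\\
(\gamma W_{ji}+2\epsilon)/k,&i\in Z,\\
\gamma/k,&\text{otherwise}.
\end{cases}
\]
By Lemma~\ref{lem:matrix}(i), each column of $W$ has average at most $1-\tau/100$. Also $\gamma\tau/100=2\epsilon$. Hence $\frac1k\sum_jf_{B_j}(i)\le\gamma/k$ for every $i\in V$. It follows that $\frac1k\sum_jA^0_{B_j}(\x)\le1$ for all $\x\in P$. Lemma~\ref{lem:limit} now gives $1\le\opt(f)\le\all\le1$.
\end{proof}

\subsection{Combining hiding and reweighting strategies}

Fix an arbitrary family $\cQ\subseteq2^V$ with $|\cQ|\le m_0N/10$. It may depend on $f$. Let $\cQ_j=\{S\in\cQ:j(S)=j\}$. Call row $j$ \emph{heavy} if $|\cQ_j|>N/10$, and \emph{light} otherwise. At most $m_0$ rows are heavy.

We look for a set $T$ that already has enough weight in the heavy rows, and whose weight in each light row can be raised without changing any measurement. For a light row $j$, let $\Pi^j$ be the orthogonal projection of $\mathbb{R}^Z$ onto the span of $\{\one_{S\cap Z}:S\in\cQ_j\}$.

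\begin{lemma}
\label{lem:T}
There is a set $T\subseteq Z$ of size $k$ such that
\begin{itemize}
\item[(i)] $\sum_{i\in T}\sigma_{ji}\ge2\tau k$ for every heavy row $j$;
\item[(ii)] for every light row $j$, the vector $z^j=\one_T-\Pi^j\one_T$ satisfies $\|z^j\|_\infty\le3$ and $z^j(T)\ge k/4$;
\item[(iii)] every $S\in\cQ$ with $|S\cap Z|<3k$ satisfies $|S\cap T|\le k/2$.
\end{itemize}
\end{lemma}
\begin{proof}[Proof Sketch]
Sample $T$ from the distribution that Lemma~\ref{lem:matrix} provides for the heavy rows. For (ii), use that $\Pi^j$ has trace at most $N/10$ and few large entries in each row. The full proof is in Appendix~\ref{app:T}.
\end{proof}

\begin{theorem}
\label{thm:lower}
For all sufficiently large $n$ and all $n^{-1/25}\le\epsilon\le10^{-6}$, there is a unit-cost instance on $n$ elements with $\opt(f)=\all=1$ on which every certificate of the value $1+\epsilon$ has size $\Omega(\epsilon^{-2}n\log n)$.

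On this instance, for every $r\in\{0,1,2,3\}$ and any slicing orders, $\Lambda^{r*}(\cS)\le1+\epsilon$ requires $|\cS|=\Omega(\epsilon^{-2}\log n)$, and $\Lambda^{r+}(2^V)>1+\epsilon$. The implied constants are absolute.
\end{theorem}
\begin{proof}
Take the instance of Lemma~\ref{lem:exact}, any $\cQ$ with $|\cQ|\le m_0N/10$, and the set $T$ of Lemma~\ref{lem:T}. Define
\[
\hat W_j=W_j\ \text{ for heavy }j,\qquad\hat W_j=W_j+z^j/10\ \text{ for light }j.
\]
All entries lie in $[0.68,1.32]$, so $\hat W$ is a weight matrix. For heavy $j$, property (i) gives $\hat W_j(T)\ge k$. For light $j$, property (ii) gives $\hat W_j(T)\ge0.98k+k/40\ge k$. By Lemmas~\ref{lem:compatible} and~\ref{lem:family}, the function $g=f^{\hat W,U^T}$ is monotone and submodular, with $g(\emptyset)=0$.

Let $S\in\cQ$, $X=S\cap Z$ and $j=j(S)$. By (iii) and \eqref{eq:agree}, we have $U^T(X)=U^\emptyset(X)$. We also have $\hat W_j(X)=W_j(X)$, because either $j$ is heavy or $z^j$ is orthogonal to $\one_X$. Lemma~\ref{lem:family} shows that $g(S)=f(S)$.

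On the other hand, $U^T(T)=0$ and $\hat W_j(T)\ge k$ for every $j$. So \eqref{eq:u} vanishes at $T$ for the pair $(\hat W,U^T)$, and $g(T)=1+2\epsilon$. As $T$ is feasible, $\cQ$ is not a certificate of $1+\epsilon$. Every such certificate therefore has size greater than $m_0N/10=\Omega(\epsilon^{-2}n\log n)$.

The claim on $|\cS|$ follows from \eqref{eq:size}. In particular, one base set is not enough for large $n$. An enumerated bound is attained by one base set, which proves the remaining claim.
\end{proof}

The theorem places no restriction on how function values are used. It thus also covers integer versions of the programs in \cite{ZTT}, and any further valid inequalities added to them.

\subsection{Searching for base sets}

Theorem~\ref{thm:upper} starts from an optimal dual solution, so it shows only that good base sets exist. We now show that an algorithm which has to find its own queries cannot improve on the greedy choice in the worst case. Let $\mathcal G$ be the family of intermediate sets, including $\emptyset$, of the greedy heuristic that repeatedly adds an element of highest marginal density $f_S(i)/c(i)$ among those that fit. Part (i) below is the standard greedy analysis \cite{NWF,Wol}, included to show that part (ii) is tight.

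\begin{theorem}
\label{thm:search}
\begin{itemize}
\item[(i)] Every MSMK instance satisfies $\Lambda^{0+}(\mathcal G)\le\frac e{e-1}\all$.
\item[(ii)] Fix $\delta>0$. Suppose that on every unit-cost instance, a randomized algorithm outputs with probability at least $2/3$ a number between $\opt(f)$ and $(\frac e{e-1}-\delta)\Lambda^{0+}(2^V)$. Then it makes $2^{\Omega(n)}$ value queries in the worst case, where the constant depends on $\delta$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) If $c(V)\le b$, then $V\in\mathcal G$ and the bound is exact. Otherwise, let $G_0=\emptyset,G_1,\dots,G_r$ be the intermediate sets up to the first moment at which some remaining element of highest density does not fit. Let $G_{r+1}$ be $G_r$ together with that element. Let $\phi$ be the piecewise linear function through the points $(c(G_l),f(G_l))$.

On the piece starting at $c(G_l)$, the slope $\phi'$ is the highest density with respect to $G_l$. Hence $\Lambda^{0+}(\mathcal G)\le f(G_l)+b\phi'\le\phi+b\phi'$ on that piece. Integrating gives $\phi(b)\ge(1-1/e)\Lambda^{0+}(\mathcal G)$. Let $\x$ be the convex combination of $\one_{G_r}$ and $\one_{G_{r+1}}$ that has cost $b$. Then $\x\in P$, and \eqref{eq:valid} gives $A^1_S(\x)\ge\phi(b)$ for every $S$. Thus $\all\ge\phi(b)$.

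(ii) Fix a small $\eta\le1/3$ such that $1/\eta$ is an integer. Let $\psi(s)=(e^{-s}-\eta)^+$, and replace $\psi$ on $[0,1]$ by its tangent at $1$:
\[
\chi(s)=(2-s)/e-\eta\ \text{ for }s\le1,\qquad\chi(s)=\psi(s)\ \text{ for }s\ge1.
\]
Both functions are convex, non-negative and non-increasing. The difference $\psi-\chi$ is non-increasing, and the left derivative of $\psi$ is at most $-\psi$. Therefore
\[
U_1(s,y)=(1-y)\psi(s),\qquad U_2(s,y)=(1-y)\psi(s)+y\chi(s)
\]
are profiles with $y_0=1$. Put $L=1+\ln(1/\eta)$. Let the budget $k=\Theta(n)$ be the largest multiple of $1/\eta$ with $Lk/n\le2^{-3/\eta}$. Choose $H\subseteq V$ of size $(1+\eta)k$ uniformly at random. By Lemma~\ref{lem:hide}, the functions
\[
f_0=1-\eta-U_1^\emptyset,\qquad f_1=1-\eta-U_1^H,\qquad f_2=1-\eta-U_2^H
\]
are monotone and submodular, and they vanish at $\emptyset$.

Any $k$ elements of $H$ show that $\opt(f_1)\ge1-\eta-\eta\psi(\eta)\ge1-2\eta$. For $f_2$, the base set $H$ has value $1-(2-\eta)/e$, and every other element has marginal gain $1/(ek)$ with respect to it. So $\Lambda^{0+}(2^V)\le1-(1-\eta)/e$ for $f_2$.

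The three functions agree at $S$ unless $|S|<Lk$ and $|S\cap H|>\eta k$. For a fixed $S$, this happens with probability at most
\[
\binom{|H|}{\eta k}\Big(\frac{Lk}n\Big)^{\eta k}\le2^{2k}2^{-3k}=2^{-k}.
\]
Suppose that the algorithm makes at most $2^k/4$ queries, and run it with the same random bits on all three functions. Its queries on $f_0$ are independent of $H$. So the three runs coincide with probability at least $3/4$. Since $1/4+1/3+1/3<1$, some single output is correct for both $f_1$ and $f_2$. This forces
\[
1-2\eta\le\Big(\frac e{e-1}-\delta\Big)\Big(1-\frac{1-\eta}e\Big),
\]
which is false when $\eta$ is small enough in terms of $\delta$.
\end{proof}

Since $\all\le\Lambda^{0+}(2^V)$, part (ii) also holds with the full bound as the benchmark.

\section{Conclusion}
\label{sec:con}

For large $n$ and $n^{-1/25}\le\epsilon\le10^{-6}$, certifying a value within a factor $1+\epsilon$ of the full bound takes $\Theta(\epsilon^{-2}n\log n)$ function values in the worst case. The unified augmentation of \cite{ZTT} attains this with $\Theta(\epsilon^{-2}\log n)$ well-chosen base sets, so no other form of certificate is asymptotically shorter in the worst case. When the queries must be found by an algorithm, the factor $e/(e-1)$ of the greedy base sets is optimal for subexponentially many queries.

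We have not optimized the constants or the range of $\epsilon$. Theorem~\ref{thm:lower} concerns certificates that are valid for all monotone submodular functions. We leave open whether the factor $\log n$ is needed for coverage functions, and how many queries are needed to verify a bound when a small probability of error is allowed.

\appendix

\section{Proof of Lemma~\ref{lem:family}}
\label{app:family}

Since $N\ge3k/2$, we have $u_j(Z)=0$. As $D-2u_j$ is non-increasing and $D(Z)\ge0$, it follows that
\begin{equation}
\label{eq:half}
u_j\le D/2\qquad\text{for all }j.
\end{equation}
For $Y\subseteq[k]$, let $D_Y=D$ if $Y=\emptyset$, let $D_Y=u_j$ if $Y=\{j\}$, and let $D_Y=0$ if $|Y|\ge2$. Define
\[
\Phi(S,Y)=D_Y(S\cap Z)-\sum_{j\notin Y}t_j.
\]
Among the sets with $|Y|\ge2$, the largest value of $\Phi(S,Y)$ is $0$, attained at $Y=[k]$. Hence $u(S)=\max_Y\Phi(S,Y)$.

We view $\Phi$ as a set function on the disjoint union of $V$ and the set of row indices, and check that its second differences are non-negative.
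\begin{itemize}
\item For two elements of $Z$, this holds because every $D_Y$ is supermodular.
\item For an element of $Z$ and an index $j\notin Y$, we need $D_Y-D_{Y\cup\{j\}}$ to be non-increasing. If $Y=\emptyset$, it equals $\frac12D+\frac12(D-2u_j)$. If $Y=\{l\}$, it equals $u_l$. Otherwise it is $0$.
\item For two indices $j,l\notin Y$, we need $D_Y+D_{Y\cup\{j,l\}}\ge D_{Y\cup\{j\}}+D_{Y\cup\{l\}}$. If $Y=\emptyset$, this follows from \eqref{eq:half}. Otherwise the right-hand side is $0$.
\item For an element of $B_j$ and the index $j$, the second difference is $1/(150k)$.
\end{itemize}
All other second differences vanish. So $\Phi$ is supermodular. If $Y$ and $Y'$ attain $u(S)$ and $u(S')$, then
\[
u(S)+u(S')\le\Phi(S\cup S',Y\cup Y')+\Phi(S\cap S',Y\cap Y')\le u(S\cup S')+u(S\cap S').
\]
Each term of \eqref{eq:u} is non-increasing in $S$, and $u\ge0$. Thus $u$ is a deficit.

The function $u$ does not depend on $S\cap O$, while $1-|S\cap O|/k$ is a modular deficit that depends only on $S\cap O$. Their product is again a deficit. Indeed, its second difference at one element of $O$ and one element outside $O$ is a product of two non-positive numbers, and the other cases are immediate. By \eqref{eq:f}, $f^{W,D}$ is monotone and submodular. It vanishes at $\emptyset$ because $u(\emptyset)=1$.

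Finally, let $j\ne j(S)$. Then $t_j\le t/2$, and \eqref{eq:half} gives
\[
u_j(X)-t+t_j\le\tfrac12\big(D(X)-t\big)\le\max\{0,D(X)-t\}.
\]
So every row other than $j(S)$ can be omitted from \eqref{eq:u}. \qed

\section{Proof of Lemma~\ref{lem:matrix}}
\label{app:matrix}

Choose the entries of $\sigma$ independently and uniformly. Our parameters satisfy $\tau^2k\ge n^{1/50}$ and $N^{-1/8}=o(\tau)$. By Hoeffding's inequality, (i) fails with probability at most $Ne^{-\tau^2k/2}=o(1)$.

For (ii), fix $J$ with $|J|\le m_0$, and define
\[
\rho_i=\prod_{j\in J}(1+9\tau\sigma_{ji}),\qquad\pi_i=1+\min\{\rho_i,N^{1/4}\}.
\]
Since $9\tau<1$, we have $\rho_i>0$. By independence,
\[
\E\,\rho_i=1,\qquad\E\,\rho_i\sigma_{ji}=9\tau\quad(j\in J),\qquad\E\,\rho_i^2=(1+81\tau^2)^{|J|}\le N^{1/8}.
\]
The truncation changes little, because $\E\,|1+\rho_i-\pi_i|\le N^{-1/4}\,\E\,\rho_i^2\le N^{-1/8}$. Hence $\E\,\pi_i\le2$, and $\E\,\pi_i\sigma_{ji}\ge9\tau-N^{-1/8}$ for $j\in J$.

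The columns are independent and $1\le\pi_i\le2N^{1/4}$. By Hoeffding's inequality, each of the inequalities
\[
\frac1N\sum_i\pi_i\le2+N^{-1/8},\qquad\frac1N\sum_i\pi_i\sigma_{ji}\ge9\tau-2N^{-1/8}\quad(j\in J)
\]
fails with probability at most $\exp(-N^{1/4}/8)$. Over all $J$ there are at most $2^k(k+1)$ such inequalities, and $k\le n^{1/10}$. So with probability $1-o(1)$, they all hold together with (i). In that case $\nu_i=\pi_i/\sum_l\pi_l$ satisfies (ii) for large $n$. \qed

\section{Proof of Lemma~\ref{lem:T}}
\label{app:T}

Let $\nu$ be the distribution of Lemma~\ref{lem:matrix}(ii) for the set of heavy rows. Draw $i_1,\dots,i_k$ independently from $\nu$, and let $T$ be the set of draws. The draws are distinct except with probability at most $2k^2N^{-3/4}=o(1)$. We show that each required property also fails with probability $o(1)$.

For (i), let $j$ be heavy. Each $\sigma_{ji_r}$ has mean at least $3\tau$. So $\sum_r\sigma_{ji_r}<2\tau k$ has probability at most $e^{-\tau^2k/2}$. There are at most $k$ rows, and $ke^{-\tau^2k/2}=o(1)$.

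For (iii), let $S\in\cQ$ have $|S\cap Z|<3k$. Each draw lies in $S$ with probability at most $6kN^{-3/4}$. So more than $k/2$ draws lie in $S$ with probability at most $2^k(6kN^{-3/4})^{k/2}$. Since $|\cQ|\le n^2$, the union bound gives $o(1)$.

For (ii), let $j$ be light and write $\Pi=\Pi^j$. The diagonal entries of $\Pi$ lie in $[0,1]$ and sum to at most $N/10$. Since $\nu_i\ge1/(3N)$, we have $\sum_i\nu_i(1-\Pi_{ii})\ge0.3$. By Hoeffding's inequality,
\begin{equation}
\label{eq:diag}
\sum_{r=1}^k(1-\Pi_{i_ri_r})\ge0.26k
\end{equation}
holds for all light rows, except with probability at most $ke^{-0.0032k}=o(1)$.

Call an entry of $\Pi$ \emph{large} if its absolute value exceeds $1/(100k)$. Every row and column of $\Pi$ has Euclidean norm at most $1$, so it contains at most $10^4k^2$ large entries. Say that $i$ and $i'$ \emph{clash} if $\Pi_{ii'}$ is large, or if $\Pi_{li}$ and $\Pi_{li'}$ are both large for some $l$. Each $i$ clashes with $O(k^4)$ elements. There are at most $k$ light rows and $k^2$ pairs of draws. So the probability that two draws clash for some light row is
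\[
O(k^7N^{-3/4})=O(n^{-1/20})=o(1).
\]

Suppose that the draws are distinct, that no two of them clash, and that \eqref{eq:diag} holds. Each row of $\Pi$ then has at most one large entry in the columns of $T$. Hence $\|\Pi\one_T\|_\infty\le1+1/100$, and $\|z^j\|_\infty\le3$. Moreover,
\[
z^j(T)=\sum_{i\in T}(1-\Pi_{ii})-\sum_{\substack{i,i'\in T\\i\ne i'}}\Pi_{ii'}\ge0.26k-\frac{k^2}{100k}=\frac k4.
\]
All properties thus hold together with probability $1-o(1)$, and a suitable $T$ exists. \qed

\end{document}
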